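\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts

\usepackage{amsmath,amssymb,times}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{myremark}[theorem]{Remark}
\newenvironment{pf}[1][Proof]{\par\noindent{\it #1: }}
{\hspace*{\fill}~$\blacksquare$\par\smallskip}

\begin{document}
\title{A Short Proof of Global Circumnavigation with\\ Range and Range Rate Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Cao, Muse, Casbeer, and Kingston (2013): under their unsaturated range and range rate feedback, a UAV modeled as a constant-speed unicycle converges from every initial state to a circle of known radius about a stationary target. The proof has two steps. (i) One energy identity, valid on the whole state space, bounds the motion and its total dissipation. (ii) Integrating the equations over late time intervals identifies the limit. No case analysis of the bearing angle is needed, and no stability theorem is invoked. The argument applies to every positive gain, so the lower bound on the gain in the original theorem can be dropped.
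\end{abstract}

\begin{keywords}
Circumnavigation, UAV, Lyapunov function
\end{keywords}

\section{Introduction}

An Unmanned Aerial Vehicle (UAV) that cannot hover can keep watch on a target by flying around it, a task known as \emph{circumnavigation}. Without satellite positioning, the UAV may know only its range $r$ to the target and the range rate $\dot r$. Cao, Muse, Casbeer, and Kingston~\cite{CMCK13} showed that these two signals suffice for a constant-speed unicycle and a stationary target. Their controller steers toward a tangent of the circle of radius $r_d$ about the target and is switched off inside that circle. Their main result~\cite[Theorem~5.1]{CMCK13} is that $r$ tends to an explicit radius $r_a$ from every initial state, provided that the gain satisfies $k>1/(2r_d^2)$.

The proof in~\cite{CMCK13} uses a Lyapunov function of the form $1-\sin\theta_b+\varphi(r)$, where $\theta_b$ is the bearing angle. This function is monotone only on part of the state space. Three lemmas, with several geometric cases, are therefore used to show that eventually $r\geq r_d$ and $\theta_b\in[0,\pi]$. A further case distinction, the gain condition, and Barbalat's lemma complete the argument. The analysis of a bounded variant of the controller in~\cite{Cao14} follows the same plan. Other subsequent work concerns noisy measurements~\cite{HCCY13} or different control laws~\cite{DYXH20,WMY22,SinghJain25}. We know of no other proof of the theorem in~\cite{CMCK13}.

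This paper replaces $\sin\theta_b$ by $r\sin\theta_b$, which is proportional to the angular momentum about the target. With a suitable radial term, the derivative of the resulting function is minus a square, on both sides of the switching circle. The three lemmas and the gain condition then become unnecessary, and elementary calculus finishes the proof.

The ingredients have precedents. Our Lyapunov function is an instance of the known first integral for plane curves whose curvature depends on the distance from a point~\cite{Singer99,Castro16}. For constant curvature it amounts to the squared distance from the target to the center of turn, and functions built from centers of turn are familiar in circular motion control~\cite{SPL07,ElHawwaryMaggiore08}. The work closest in method is that of Singh and Jain~\cite{SinghJain25}. In body-frame coordinates, they add a radial barrier to this squared distance and apply LaSalle's principle to a different, locally Lipschitz controller, obtaining almost global convergence on an annulus. Our limiting step follows the idea of LaSalle's principle~\cite{LaSalle60} and its integral form~\cite{ByrnesMartin95}, but is carried out directly. The contribution here is the observation that the discontinuous controller of~\cite{CMCK13} dissipates such a first integral everywhere, and that the dissipation controls precisely its discontinuous term.

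Section~\ref{sec:problem} fixes the model, and Section~\ref{sec:algorithm} writes the controller in the frame of the UAV. Section~\ref{sec:stable} computes the limiting orbit. The theorem is stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

Place the stationary target at the origin. The UAV has position $(x,y)$, heading $\psi$, and constant speed $V>0$, and it obeys
\begin{equation}\label{eq:dynamics}
\dot x=V\cos\psi,\qquad \dot y=V\sin\psi,\qquad \dot\psi=\omega .
\end{equation}
The problem is to find the limit of the range $r=\sqrt{x^2+y^2}$ when the turn rate $\omega$ is given by the feedback of the next section.

Since that feedback has a jump, a \emph{solution} means a locally absolutely continuous function on $[0,\infty)$ that satisfies the equations for almost every $t$. This includes all continuous, piecewise $C^1$ solutions. Differential identities below are understood almost everywhere. Uniqueness of solutions is not needed, and their existence is recorded in Remark~\ref{rem:existence}.

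\section{Algorithm}\label{sec:algorithm}

Let $r_d>0$ and $k>0$. The control law of~\cite{CMCK13} sets $\omega=0$ for $r<r_d$ and
\begin{equation}\label{eq:omega}
\omega=k\Big[2rV\cos\Big(\pi-\sin^{-1}\frac{r_d}{r}\Big)-2r\dot r\Big]
\quad\text{for } r\geq r_d .
\end{equation}
We refer to this switched law as~\eqref{eq:omega}.

Seen from the UAV, the target lies a signed distance $p$ ahead and a signed distance $q$ to the right, where
\[
p=-x\cos\psi-y\sin\psi,\qquad q=-x\sin\psi+y\cos\psi .
\]
In the notation of~\cite{CMCK13}, $(p,q)=(r\cos\theta_b,r\sin\theta_b)$. We have $r^2=p^2+q^2$, and~\eqref{eq:dynamics} gives
\begin{equation}\label{eq:body}
\dot p=-V-\omega q,\qquad \dot q=\omega p,\qquad \tfrac{d}{dt}r^2=-2Vp .
\end{equation}
Define
\[
s=\sqrt{\max\{r^2-r_d^2,\,0\}},\qquad
u=\begin{cases}p,& r\geq r_d,\\ 0,& r<r_d.\end{cases}
\]
For $r\geq r_d$ we have $r\cos(\pi-\sin^{-1}(r_d/r))=-s$. Both branches of the control law therefore read
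\[
\omega=2kV(u-s).
\]
Substituting this into~\eqref{eq:body}, and using $up=u^2$ and $sp=su$, yields
\begin{align}
\dot p&=V(2kqs-1)-2kVqu,\label{eq:p}\\
\dot q&=2kV(u-s)u,\label{eq:q}\\
\tfrac{d}{dt}s^3&=-3Vsp=-3Vsu.\label{eq:s}
\end{align}
Equation~\eqref{eq:s} is valid across $r=r_d$ because $z\mapsto\max\{z,0\}^{3/2}$ is continuously differentiable.

\section{Stable Motion}\label{sec:stable}

The limiting orbit will be recognized by the two conditions
\begin{equation}\label{eq:rest}
p=0,\qquad 2kqs=1 .
\end{equation}
They force $s>0$ and $q=r$, and hence
\begin{equation}\label{eq:quadratic}
4k^2r^2(r^2-r_d^2)=1 .
\end{equation}
This quadratic in $r^2$ has exactly one positive root. Thus the only point satisfying~\eqref{eq:rest} is $(p,q)=(0,r_a)$, where
\begin{equation}\label{eq:ra}
r_a=\sqrt{\frac{r_d^2+\sqrt{r_d^4+1/k^2}}{2}}
\end{equation}
is the radius found in~\cite{CMCK13}. At this point the target lies directly to the right of the UAV, which corresponds to clockwise motion on the circle of radius $r_a$.

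\section{Main Result}\label{sec:main}

The following theorem contains~\cite[Theorem~5.1]{CMCK13}, which is the case $k>1/(2r_d^2)$.

\begin{theorem}\label{th:main}
Let $V$, $r_d$, and $k$ be positive constants. Every solution of~\eqref{eq:dynamics} under the control law~\eqref{eq:omega} satisfies $(p(t),q(t))\to(0,r_a)$ as $t\to\infty$, with $r_a$ given by~\eqref{eq:ra}. In other words, $r(t)\to r_a$ and $\theta_b(t)\to\pi/2$.
\end{theorem}

The proof rests on one lemma.

\begin{lemma}\label{lem:energy}
Under the hypotheses of Theorem~\ref{th:main}, the functions $p,q,s,u$ are bounded on $[0,\infty)$, and $\int_0^\infty u^2\,dt<\infty$.
\end{lemma}

\begin{pf}
Let
\[
W=\tfrac{2k}{3}s^3-q .
\]
By~\eqref{eq:q} and~\eqref{eq:s},
\begin{equation}\label{eq:energy}
\dot W=-2kVsu-2kV(u-s)u=-2kVu^2 .
\end{equation}
Integrating, and using $q\leq r\leq s+r_d$, we get for all $T\geq0$
\[
\tfrac{2k}{3}s(T)^3-s(T)+2kV\!\int_0^T\! u^2\,dt\leq W(0)+r_d .
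\]
On $s\geq0$, the cubic $\frac{2k}{3}s^3-s$ is bounded below and tends to infinity with $s$. Hence both $s(T)$ and the integral are bounded independently of $T$. Finally, $|p|,|q|,|u|\leq r\leq s+r_d$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:main}]
Suppose that $t_n\to\infty$ and $(p(t_n),q(t_n))\to(\bar p,\bar q)$. By continuity, $s(t_n)$ tends to the value $\bar s$ of $s$ at $(\bar p,\bar q)$. Since $(p,q)$ is bounded, it suffices to show that every such limit point satisfies~\eqref{eq:rest}.

For each fixed $\tau\geq0$, Lemma~\ref{lem:energy} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:small}
\int_{t_n}^{t_n+\tau}|u|\,dt\leq\Big(\tau\int_{t_n}^{\infty}u^2\,dt\Big)^{1/2}\to0 .
\end{equation}
The right-hand sides of~\eqref{eq:q} and~\eqref{eq:s} are bounded multiples of $u$. Therefore
\[
q(t_n+\tau)\to\bar q,\quad s(t_n+\tau)\to\bar s\quad\text{for every }\tau\geq0 .
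\]
Now integrate~\eqref{eq:p} over $[t_n,t_n+\tau]$. By bounded convergence and~\eqref{eq:small},
\[
p(t_n+\tau)\to\bar p+V(2k\bar q\bar s-1)\,\tau .
\]
As $p$ is bounded and $\tau$ is arbitrary, $2k\bar q\bar s=1$. In particular, $\bar s>0$ and $p(t_n+\tau)\to\bar p$ for every $\tau\geq0$. Integrating $\frac{d}{dt}s^3=-3Vsp$ over $[t_n,t_n+1]$ and passing to the limit in the same way gives $0=-3V\bar s\bar p$. Hence $\bar p=0$, and~\eqref{eq:rest} holds.
\end{pf}

The remarks below are not used in the proof.

\begin{myremark}
The choice of $W$ has a simple origin. If the turn rate depends on the range alone, say $\omega=-V\kappa(r)$ with $\kappa$ continuous, then~\eqref{eq:body} shows that $\int_0^r z\kappa(z)\,dz-q$ is conserved. This is the first integral mentioned in the Introduction, and for $\kappa=2ks$ it equals $W$. The law~\eqref{eq:omega} is this conservative law plus the damping term $2kVu$.
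\end{myremark}

\begin{myremark}
To orbit at exactly $r_d$, it is proposed in~\cite{CMCK13} to run~\eqref{eq:omega} with $r_d$ replaced throughout by
\[
\tilde r_d=r_d\sqrt{1-1/(4k^2r_d^4)},
\]
which is a positive number precisely when $2kr_d^2>1$. After this replacement, $r=r_d$ solves~\eqref{eq:quadratic}. Theorem~\ref{th:main} thus gives $r(t)\to r_d$ whenever $2kr_d^2>1$. The original gain condition, applied to $\tilde r_d$, would require $2kr_d^2>(1+\sqrt5)/2$.
\end{myremark}

\begin{myremark}\label{rem:existence}
A solution exists from every initial state. Indeed, a measurable, locally bounded vector field has a Filippov solution through each point. This solution can be continued while it stays bounded, and it satisfies the differential equation at almost every time at which its state is a point of continuity of the field~\cite{Filippov88}. Here only the equation for $\psi$ is discontinuous, and only where $r=r_d$ and $p\neq0$. Such states are met at isolated times, because $\frac{d}{dt}r^2=-2Vp\neq0$ there. The bounds $r(t)\leq r(0)+Vt$ and $|\omega|\leq4kVr$ exclude escape in finite time. Every maximal Filippov solution is therefore a solution in the sense of Section~\ref{sec:problem}.
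\end{myremark}

\section{Conclusion and Future Work}\label{sec:conclusion}

For a constant-speed unicycle and a stationary target, the unsaturated controller of~\cite{CMCK13} achieves circumnavigation at radius $r_a$ from every initial state and for every positive gain. The proof consists of the identity~\eqref{eq:energy} and a passage to the limit. The second, signum-based controller of~\cite{CMCK13} is the subject of a separate theorem there and has not been treated here. Because~\eqref{eq:energy} does not depend on confining the bearing angle, it may also be a useful starting point for studying measurement errors and slowly moving targets.

\end{document}
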